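# The Worst Case of Dynamic A* without Re-Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* with a dynamic heuristic never reopens a state if the heuristic is consistent, its values never decrease, and open list entries are re-evaluated. We determine how much of this guarantee survives when the same algorithm runs without re-evaluation. On transition systems with $n$ states and no parallel transitions, the worst-case number of expansions is $2^{n-(1+o(1))n/\log_2 n}$. Consistency and monotonicity thus save only a subexponential factor over arbitrary heuristics. The lower bound uses exponentially large costs and a chosen successor order. It holds for every tie-breaking strategy, with an admissible heuristic that always has the same value on all non-goal states. We also show that it needs cycles, outdated open list entries, and a heuristic that is not progression-based.

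## Introduction

A dynamic heuristic changes its estimates while the search is running, for example because an abstraction is refined (Eifler and Fickert 2018; Franco and Torralba 2019). Christen et al. (2025) formalize such heuristics and study DYN-A\*, a version of A\* with delayed duplicate detection that uses them. Their Theorem 7 excludes reopening under three conditions: the heuristic is DYN-consistent, it is DYN-monotonic, and popped entries are re-evaluated. For search without re-evaluation they give an example with a single reopening, and they prove that popped $f$-values still never decrease. This leaves open whether their theorem extends to a useful bound on the number of reopenings.

For static heuristics the worst case is well understood. Martelli (1977) constructs systems with $n$ states on which A\* with an admissible heuristic performs $\Omega(2^n)$ expansions. Johnson (1973) has a similar example for Dijkstra's algorithm with negative costs, and other search algorithms avoid the blow-up (Mérő 1984; Helmert et al. 2019). These examples rely on decreasing keys, which DYN-consistency and DYN-monotonicity rule out. The closest observation we know of is that the Bellman–Ford algorithm can take exponential time if its queue admits duplicates. Sedgewick and Wayne (2011) illustrate this on a graph with negative cycles.

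We show that almost nothing of the guarantee remains. Let $E(n)$ be the largest number of expansions of DYN-A\* without re-evaluation. The maximum ranges over transition systems with $n$ states and no parallel transitions, over successor orders and tie-breaking strategies, and over heuristics that are DYN-admissible, DYN-consistent and DYN-monotonic. We prove

$$\log E(n) = n-\frac{n}{\log n}\pm O\!\left(\frac{n\log\log n}{\log^2 n}\right),$$

where all logarithms are binary. The table places this result among the other ways of weakening the three conditions, for DYN-admissible heuristics and systems without parallel transitions.

| DYN-consistent | DYN-monotonic | Re-evaluation | Worst-case expansions | Reference |
|---|---|---|---|---|
| required | required | on | $n$ | Christen et al. |
| not required | required | on | $\Theta(2^n)$ | Martelli; Lemma 2 |
| required | not required | on | $\Theta(2^n)$ | Theorem 3; Lemma 2 |
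| required | required | off | $2^{n-(1+o(1))n/\log n}$ | Theorems 1 and 2 |

We first prove the upper bound, which also shows that acyclic systems without parallel transitions allow only $O(1.71^n)$ expansions. We then give the matching construction, which is our main contribution. Finally, we show two ways to avoid it. Discarding outdated entries makes the worst case at most quadratic, and DYN-consistent progression-based heuristics cause no reopening at all.

## Transition Systems and Dynamic Heuristics

We use the model of Christen et al. (2025). A *transition system* has finitely many states, an initial state $s_I$, a set of goal states, and finitely many transitions with non-negative costs $c$. It is *simple* if there is at most one transition from $s$ to $s'$ for all states $s,s'$. The transitions leaving a state are generated in an order that is part of the input. We write $g^*(s)$ for the cost of an optimal path from $s_I$ to $s$, and $h^*(s)$ for the optimal cost from $s$ to a goal.

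An *information source* consists of an initial information object, a function that *updates* information along a transition, and a function that *refines* it on a state. Information is *reachable* if it results from a sequence of these operations in which every refined state and every origin of a transition is $s_I$ or the target of an earlier transition.

A *dynamic heuristic* maps a state $s$ and information $I$ to $h(s,I)\in[0,\infty]$. It is

- *DYN-admissible* if $h(s,I)\le h^*(s)$,
- *DYN-consistent* if $h(s,I)\le c(s,s')+h(s',I)$ for every transition from $s$ to $s'$, and
- *DYN-monotonic* if no update or refinement of $I$ decreases $h(s,I)$,

in each case for all states $s$ and all reachable $I$. We call $h$ *uniform* if, for every $I$, it is $0$ on goal states and has one common value on all other states.

## Dynamic A*

We restate DYN-A\* without parent pointers. Here $h(s)$ uses the current information, and $g(s)=\infty$ for states that are not yet known.

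```
g(s_I) := 0; closed := {}; open := {}
if h(s_I) < ∞: insert <s_I, 0, h(s_I)> into open
while open is not empty:
    pop an entry <s, g', h'> with minimal key g' + h'
    if s is in closed: continue
    refine the information on s
    if re-evaluation is on and h' < h(s):
        if h(s) < ∞: insert <s, g(s), h(s)> into open
        continue
    add s to closed                          // s is expanded
    if s is a goal state: return solution
    for each transition from s to a state s':
        update the information along the transition
        if g(s) + c(s,s') < g(s'):
            g(s') := g(s) + c(s,s')
            if h(s') < ∞:
                remove s' from closed
                insert <s', g(s'), h(s')> into open
return unsolvable
```

We write $h^t$ for the heuristic at time $t$. An entry *triggers* the expansion in the iteration that pops it, if there is one. An entry $\langle s,g',h'\rangle$ is *outdated* if $g'>g(s)$. An outdated entry can trigger an expansion, which then uses the current value $g(s)$.

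An iteration *settles* $s$ if it expands $s$ with $g(s)=g^*(s)$. A settled state is never expanded again.

**Running Example.** Let $A$ be the initial state and $D$ the goal. The transitions, in order of generation, are $A\to B$ with cost 3, $A\to C$ with cost 1, $C\to B$ with cost 1, and $B\to D$ with cost 3. Consider the uniform heuristic whose value is 0 until it is updated along $A\to C$, and 3 from then on. It is DYN-admissible, DYN-consistent and DYN-monotonic. Expanding $A$ inserts $B$ with key 3 and $C$ with key 4. Without re-evaluation, the expansion order is $A,B,C,B,D$.

## Upper Bound

In the example, the second entry for $B$ is inserted while $C$ is being settled. In general, some state is settled between the insertion of an entry and its use.

**Lemma 1.** *Consider DYN-A\* without re-evaluation and with a DYN-consistent, DYN-monotonic heuristic. If an entry is inserted in iteration $i$ and triggers an expansion in iteration $i'$, then one of the iterations $i,\dots,i'-1$ settles a state.*

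*Proof.* Let $\langle v,g_v,h_v\rangle$ be the entry, inserted at time $t$. Assume that iteration $i$ does not settle the state it expands. Then $i>1$ and $g_v>g^*(v)$.

Take an optimal path to $v$, and let $u$ be its first state that is not settled before iteration $i$. Such a state exists because $v$ is not settled, and $u\ne s_I$ because iteration 1 settles $s_I$. The predecessor of $u$ on the path is settled, so $g(u)$ was set to $g^*(u)$ at a time $t'$ before iteration $i$. Let $\pi$ be the part of the path from $u$ to $v$. Monotonicity and consistency give

$$g^*(u)+h^{t'}(u)\le g^*(u)+h^t(u)\le g^*(u)+c(\pi)+h_v<g_v+h_v .$$

In particular $h^{t'}(u)$ is finite. So at time $t'$ an entry for $u$ was inserted with the left-hand side as its key, and $u$ was not closed afterwards until its next expansion. This entry is popped before iteration $i'$. At that point $u$ is expanded or has been expanded since $t'$. Either way $u$ is settled before iteration $i'$, and by its choice not before iteration $i$. ∎

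The second ingredient is the classical bound for label-correcting methods (cf. Martelli 1977; Shier and Witzgall 1981). We include a proof because we need it for parts of a run.

**Lemma 2.** *For any heuristic, with or without re-evaluation, a sequence of consecutive iterations that expands at most $r$ distinct states contains at most $2^r-1$ expansions.*

*Proof.* We use induction on $r$. If nothing is expanded, the claim is trivial. Otherwise, some of the expanded states are known and not closed at the start of the sequence. Let $u$ be one of them with the least $g$-value $\gamma$ at that time.

Each expansion in the sequence either concerns one of these states with its $g$-value unchanged, or uses a value produced by an earlier expansion in the sequence. Hence all expansions use values of at least $\gamma$. Therefore $g(u)$ does not decrease, and $u$ is expanded once. The iterations before this expansion and those after it each expand at most $r-1$ states. The total is at most $2(2^{r-1}-1)+1$. ∎

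The two lemmas limit the search from opposite ends. Few entries can be used before many states are settled, and few expansions remain afterwards.

**Theorem 1.** *On a simple transition system with $n$ states, DYN-A\* without re-evaluation and with a DYN-consistent, DYN-monotonic heuristic performs at most $2\cdot 2^{\,n-n/(1+\log n)}$ expansions. If the system is also acyclic, it performs at most $2\cdot 1.71^n$ expansions.*

*Proof.* Associate the initial entry with the empty path. If an entry is inserted along a transition during an expansion triggered by entry $e$, associate it with the path of $e$ extended by that transition. Every entry is popped at most once, so distinct entries have distinct paths. Self-loops cause no insertions and do not occur on these paths.

Fix $1\le p\le n$, and let $N_p$ be the number of paths from $s_I$ with fewer than $p$ transitions and no self-loops. Consider the first expansion triggered by an entry whose path has at least $p$ transitions, if there is one. At most $N_p$ expansions precede it.

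The nonempty prefixes of this path belong to a chain of entries, each inserted in the iteration that pops the previous one. Applying Lemma 1 to each of them yields at least $p$ disjoint intervals of earlier iterations, each of which settles a state. By Lemma 2, fewer than $2^{n-p}$ expansions remain. In all cases the total is at most $N_p+2^{n-p}$.

In a simple system, $N_p\le\sum_{i<p}(n-1)^i\le n^{p-1}$. Choosing $p=\lceil n/(1+\log n)\rceil$ gives the first bound.

If the system is also acyclic, a path is determined by its set of states, so $N_p\le\sum_{i<p}\binom ni$. The binary entropy of $0.227$ is less than $0.773$. For $p=\lceil 0.227n\rceil$, both $N_p$ and $2^{n-p}$ are thus at most $2^{0.773n}\le 1.71^n$. ∎

## Lower Bound

The proof of Theorem 1 suggests what a worst case must look like. It should spend about $n/\log n$ states on multiplying the number of open list entries, by a factor of almost $n$ each. The remaining states should form a binary counter that uses up these entries.

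There are too few states to give these tasks to separate parts of the system, so the counter has to produce its own entries. We first show how entries collected in one period of the search can be scheduled freely in the next. We then build a counter that collects enough of them.

### Scheduling Outdated Entries

In this section, a *graph* is a finite directed graph without loops or parallel edges. It has positive integer costs and an order on the edges leaving each vertex. A *root* is a vertex without incoming edges.

Given labels $d$ on the vertices, *scanning* $u$ *offers* the value $d(u)+c(u,v)$ to each successor $v$, in order. An offer below $d(v)$ is an *improvement* of $v$ and replaces $d(v)$.

**Definition 1.** A *pass* is a finite sequence of scans that begins with a root. Initially this root has label 0 and all other labels are $\infty$. Each further vertex must have been improved since its previous scan, or since the start if there is none. An improvement is a *record* if its value is larger than that of every later improvement in the pass.

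In our running example without $D$, the sequence $ABCB$ is a pass. It improves $B$ to 3, $C$ to 1, and $B$ to 2. Both improvements of $B$ are records, while that of $C$ is not.

**Definition 2.** A *round* is a nonempty list of passes with distinct roots. Round $\rho$ *supplies* round $\rho'$ if every non-root vertex has at least as many records in $\rho$ as it has scans in $\rho'$.

In the example, the pass that scans only $A$ has one record each for $B$ and $C$. Viewed as a round, it supplies $ABC$ but not $ABCB$.

Records have decreasing values, so an increasing heuristic can give their entries any keys within a short window. Doing so places the keys of the other improvements below the window, where they do no harm. The next lemma makes this precise at a price of one state per round.

**Lemma 3.** *Let $\rho_1,\dots,\rho_p$ be rounds in a graph with vertex set $V$. Assume that $\rho_1$ scans only roots and that $\rho_t$ supplies $\rho_{t+1}$ for all $t<p$. Then there are a solvable simple transition system with $|V|+p+2$ states and positive integer costs, and a uniform, DYN-admissible, DYN-consistent and DYN-monotonic heuristic, with the following property. Under every tie-breaking strategy, DYN-A\* without re-evaluation performs an expansion for each scan of each round.*

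*Proof.* **The transition system.** Number the passes of all rounds consecutively as $1,\dots,Q$. Let $B$ be a positive integer larger than every offer in these passes. Give pass $q$ the offset

$$O_q=p+1+(Q-q)B.$$

We add *clock states* $s_1,\dots,s_{p+1}$ to the graph, with $s_I=s_1$. For $t\le p$, state $s_t$ has one transition for each pass $q$ of $\rho_t$, in the order of the passes. It leads to the root of pass $q$ and costs $O_q-(t-1)$. These transitions are followed by one to $s_{t+1}$ with cost 1.

Choose an integer $M$ such that $M-2$ is at least $O_1+B$ and at least the total cost of all transitions so far. Finally, add a goal state and a transition from $s_{p+1}$ to it with cost $pM$. Every finite $g$-value is the cost of a path without repeated states. For non-goal states it is therefore at most $M-2$.

**The heuristic.** The *script* is the following sequence of transitions: for $t=1,\dots,p$, the transitions leaving $s_t$, followed by the edges along which $\rho_t$ makes its offers. Each position of the script has a *value*:

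- The transition to the root of pass $q$ has value $O_q$.
- The transition to $s_{t+1}$ has value $t$.
- An offer of $x$ in pass $q$ has value $O_q+x$.

Let $L$ exceed the number of scans in every round, and call $(tM,\,tM+1]$ *window $t$*. The $\ell$-th scan of $\rho_t$ gets the *slot* $tM+\ell/L$, and $s_{t+1}$ gets the slot $tM+1$. We assign each slot of window $t$ to its own script position, which we call *marked*:

- The slots of the roots and of $s_{t+1}$ go to the corresponding transitions leaving $s_t$.
- The slots of the scans of a non-root vertex $v$ go to distinct records of $v$ in $\rho_{t-1}$. There are enough records by assumption.

The information is a prefix of the script, initially empty. An update extends the prefix by one position if its transition is the next one in the script. Other updates and all refinements change nothing. The heuristic is 0 on the goal. On all other states it is

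$$H=\text{slot}-\text{value},$$

taken at the last marked position of the prefix, or $H=0$ if there is no such position.

The positions marked for window $t$ all precede those marked for window $t+1$. Among the former, the values are strictly decreasing integers. This holds for records of one pass by definition, and otherwise by the choice of offsets and because $t<O_Q$. Their slots differ by less than 1, so $H$ increases along these positions.

The last position marked for window $t$ sets $H=tM+1-t$. The next marked position sets $H>(t+1)M-(M-2)$, which is larger. The very first one sets $H>0$. The heuristic is thus DYN-monotonic. It is uniform and at most $pM$, the cost of the only transition into the goal. It is therefore DYN-consistent and DYN-admissible.

**The run.** We show by induction on $t\le p$ that $s_t$ is popped with $g(s_t)=t-1$, and that at this point:

(a) The next position of the script is the first transition leaving $s_t$.

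(b) The open list holds one entry for each record marked for window $t$, with the slot as its key. All other entries, called *leftovers*, belong to non-root vertices and have keys of at most $tM$.

(c) Every vertex in $V$ has a $g$-value of at least $O_q+B$, where $q$ is the first pass of $\rho_t$.

This is clear for $t=1$. Assume it for $t$. By (a) and (c), expanding $s_t$ gives each root of $\rho_t$ its offset as $g$-value. It inserts these roots and $s_{t+1}$ with their slots as keys. Now every slot of window $t$ is occupied by one entry, and $H=tM+1-t$.

Non-root vertices always have $g$-values above $p\ge t$, and $H$ does not decrease. So every entry inserted for them from now on has a key above $tM+1$. Hence the algorithm first pops the leftovers, and then exactly the entries of window $t$ in the order of their slots.

The leftovers can only trigger expansions of non-root vertices. These expansions do not affect roots or clock states, and they preserve the bound in (c) for non-root vertices. They do not change the information, because the next transition of the script leaves a root or a clock state. The entries they insert have keys of at most $(M-2)+(tM+1-t)<(t+1)M$.

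Next the algorithm pops the entries for the scans of $\rho_t$. When pass $q$ begins, its root has $g$-value $O_q$, and all non-root vertices have $g$-values of at least $O_q+B$. We use induction over the scans of the pass. A vertex with a finite label $d$ has $g$-value $O_q+d$, and the other non-root vertices keep their $g$-values. All offers are below $B$, so the algorithm lowers a $g$-value exactly when the pass makes an improvement.

Every vertex that is due to be scanned has thus been improved since its last expansion, so it is not closed and is expanded. For the root, this improvement was made by $s_t$. It follows that the algorithm generates the transitions of the script. At the end of pass $q$, all $g$-values in $V$ are at least $O_q$, which is $O_{q+1}+B$ if $q<Q$. This gives the starting condition for the next pass, and eventually (c) for $t+1$.

It remains to check the keys of the entries inserted during $\rho_t$. The information is updated before the heuristic is evaluated, so a marked record gets its slot as its key. Consider an unmarked improvement.

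- If no marked record of $\rho_t$ precedes it, its key is below $(t+1)M$ by the calculation above.
- Otherwise its value is smaller by at least 1 than that of the last marked record. Its key is then at most that record's slot minus 1, which is at most $(t+1)M$.

The next entry popped is that of $s_{t+1}$, and (a) and (b) hold for $t+1$ if $t<p$.

The goal is not generated before all $p$ rounds are complete. Keys within a window are distinct, and the order of the leftovers played no role, so the argument holds for every tie-breaking strategy. ∎

### A Counter That Supplies Itself

A complete acyclic graph has exponentially many paths, and visiting them from the most expensive to the cheapest gives a long pass. This is the idea behind the examples of Johnson (1973) and Martelli (1977). Such a pass has too few records for our purposes, so we make two changes.

First, the vertices at the bottom of the counter get edges back to all others. These produce records for all vertices that are not currently in use. Second, a few counter vertices skip a block of their successors, so that every vertex is out of use often enough.

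Fix integers $m,\Delta\ge1$ and let $k=2^{\Delta+4}$. There are $N=2k+m$ *core vertices*, ordered as

$$y_1<\dots<y_{2k}<z_1<\dots<z_m .$$

The $y_i$ are *leaves*. The *lower* leaves $y_1,\dots,y_k$ have rank $-1$, the remaining *upper* leaves have rank $0$, and $z_j$ has rank $j$. For $j\ge1$ let

$$\operatorname{top}(j)=\begin{cases}(i-1)^2-1&\text{if } j=i^2 \text{ for an integer } i\ge 1,\\ j-1&\text{otherwise.}\end{cases}$$

The *children* of $z_j$ are the core vertices of rank at most $\operatorname{top}(j)$. There are also roots $r_1,\dots,r_{\lfloor\sqrt m\rfloor+2}$, which we regard as larger than all core vertices. The children of $r_i$ are the core vertices of rank at most $(i-1)^2-1$.

Let $w(v)=1$ for a leaf $v$. For any other vertex, let $w(v)$ be the sum of $w$ over its children. With $U=2N$, the edges are as follows.

- Each non-leaf $u$ has a *forward edge* to each child $v$, listed in increasing order of $v$. Its cost is $1+U\sum_{v'}w(v')$, where $v'$ ranges over the children of $u$ that are larger than $v$.
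- Each leaf has a *back edge* to each of the other $N-1$ core vertices. In the order in which they are listed, these cost $N-1,\dots,1$.

The forward costs follow the path numbering of Ball and Larus (1996). Unfolding the forward edges from a root gives an ordered tree whose *nodes* carry vertices. Define the words

$$X_{-1}=y_1\cdots y_k,\qquad X_0=y_1\cdots y_{2k},\qquad X_j=X_{j-1}\,z_j\,X_{\operatorname{top}(j)}\quad(1\le j\le m).$$

Then $X_j$ lists in preorder the subtrees of all core vertices of rank at most $j$. Each of these words is a prefix of the next. For $j\le\min(m,(i-1)^2-1)$, the word $r_iX_j$ is a prefix of the preorder of the tree of $r_i$.

The nodes *active at* a node $x$ are $x$, its ancestors, and the later siblings of these nodes. A vertex is active at $x$ if an active node carries it. We will use the following observation.

> (∗) The vertices strictly increase along the list consisting of $x$, its later siblings, its parent, the later siblings of the parent, and so on.

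**Lemma 4.** *Every nonempty prefix of the preorder of the tree of a root is a pass. When this pass scans a leaf node $x$, every core vertex that is not active at $x$ receives a record.*

*Proof.* Let $\lambda(x)$ be the number of leaf nodes that follow the subtree of $x$ in preorder. Let $\mu(x)$ be $\lambda(x)$ plus the number of leaf nodes in this subtree. The tree path to $x$ costs $U\lambda(x)+\operatorname{depth}(x)$, which we call the cost of $x$. Depths are less than $N$.

We show by induction along the preorder that each node is scanned with its cost as label. This is clear for the root. Just before the scan of another node $x$, every offer made so far is of one of two kinds.

- It is the cost of a node $x'$ that is active at $x$. Since $\lambda(x')\le\lambda(x)<\mu(x)$, it is less than $U\mu(x)$.
- It is the cost of a node $x'$ whose entire subtree precedes $x$, or it was made along a back edge from such a node. Since $\lambda(x')\ge\mu(x)$, it is at least $U\mu(x)$.

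By (∗), active nodes carry distinct vertices. So each active vertex has the cost of its active node as label, which proves the claim for $x$. Moreover, all inactive core vertices have labels of at least $U\mu(x)$. The last statement also holds when $x$ is the root.

Every offer made by the scan of $x$ is less than $U\mu(x)$. For a forward edge to a child $x'$ this follows from $\lambda(x')<\mu(x)$. For a back edge, the offer is less than $U\lambda(x)+2N=U\mu(x)$. Hence every offer to an inactive vertex is an improvement.

If $x$ is not a leaf, its children carry smaller vertices, which are inactive by (∗). They are all improved. Between the scan of $x$ and the scan of one of its children, only vertices smaller than that of the child are scanned. So the sequence is a pass.

If $x$ is a leaf, its offers decrease strictly and exceed $U(\mu(x)-1)$. Every later node $x'$ has $\mu(x')\le\mu(x)-1$ and therefore makes smaller offers. So all improvements made by $x$ are records. ∎

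For $0\le j\le m$, let $i$ satisfy $(i-1)^2\le j<i^2$, and define the round

$$R_j=\bigl(\,r_i\,X_{(i-1)^2-1},\ \ r_{i+1}\,X_j\,\bigr).$$

Its second pass runs the counter up to rank $j$. Its first pass produces records for the vertices that have only recently joined the counter or have yet to join it. We now show that the counter can grow by $\Delta$ vertices in each round.

**Lemma 5.** *If $0\le j\le j'\le\min(j+\Delta,m)$, then $R_j$ supplies $R_{j'}$.*

*Proof.* Let $\#_v(\ell)$ be the number of occurrences of the core vertex $v$ in $X_\ell$. If $v$ has non-negative rank, this number is 0 for $\ell<\operatorname{rank}(v)$ and 1 for $\ell=\operatorname{rank}(v)$. For every $v$ and $\ell\ge\max(0,\operatorname{rank}(v))$, we have $\#_v(\ell+1)\le2\#_v(\ell)$. Round $R_{j'}$ scans $v$ at most $2\#_v(j')$ times. If $\operatorname{rank}(v)\le j$, the number of these scans is thus at most

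$$2^{\Delta+1}\,\#_v(j)=\tfrac k8\,\#_v(j).\tag{1}$$

The number of leaf occurrences doubles from $X_{\ell-1}$ to $X_\ell$ unless $\ell$ is a square, in which case it does not decrease. For $\ell\ge0$, the word $X_\ell$ therefore contains at least

$$2k\cdot2^{\ell-\lfloor\sqrt\ell\rfloor}\tag{2}$$

leaf occurrences. Let $P_a$ be the number of leaf occurrences in $X_{(a-1)^2-1}$. From $P_1=k$, bound (2), and the inequality $(a-2)(a-3)\ge0$ for integers $a$, we get

$$P_a\ge k\cdot2^{(a-1)(a-2)}\ge\tfrac k4\cdot4^{a-1}.\tag{3}$$

Let $(i-1)^2\le j<i^2$. We distinguish three cases.

*Case 1: $\operatorname{rank}(v)\ge(i-1)^2$.* Vertex $v$ is never active in the first pass of $R_j$, so it receives at least $P_i$ records by Lemma 4. Since $j'-\operatorname{rank}(v)\le\Delta+2(i-1)$, round $R_{j'}$ scans it at most $2^{\Delta+1}4^{i-1}=\frac k8 4^{i-1}$ times. By (3), this is at most $P_i$.

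*Case 2: $0\le\operatorname{rank}(v)<(i-1)^2$.* Let $a$ satisfy $(a-1)^2\le\operatorname{rank}(v)<a^2$. Then $a^2\le j$. Let $u=z_{a^2}$ and $A=\#_v(a^2-1)$, so that $1\le A\le4^{a-1}$. We claim that

$$\#_v(\ell)\le2A\,\#_u(\ell)\qquad\text{for all } a^2\le\ell\le m.\tag{4}$$

For $\ell=a^2$ the counts are $A$ and 1, because $\operatorname{top}(a^2)<\operatorname{rank}(v)$. For $a^2<\ell<(a+1)^2$ both counts double at each step. For $\ell=(a+1)^2$ we have $\operatorname{top}(\ell)=a^2-1$, so $\#_v$ grows by $A$ and $\#_u$ is unchanged. This proves (4) up to $(a+1)^2$. For larger $\ell$, both $\ell-1$ and $\operatorname{top}(\ell)$ are at least $a^2$, and (4) follows by induction.

Consider a leaf node below a node that carries $u$. By (∗), every vertex active there is at least $u$ or has rank at most $\operatorname{top}(a^2)$. So $v$ is not active. Each occurrence of $u$ in $X_j$ is followed by its complete subtree with $P_a$ leaf nodes, and these subtrees are disjoint. By Lemma 4, (3) and (4), the number of records of $v$ in the second pass of $R_j$ is at least

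$$P_a\,\#_u(j)\ge\frac{kA}4\cdot\frac{\#_v(j)}{2A}=\frac k8\,\#_v(j).$$

This suffices by (1).

*Case 3: $v$ is a lower leaf.* Every upper leaf $u$ satisfies $\#_v(\ell)\le2\#_u(\ell)$ for all $\ell\ge0$. This is immediate for $\ell=0$ and $\ell=1$. For larger $\ell$ it follows by induction because $\operatorname{top}(\ell)\ge0$. By (∗), $v$ is not active at a node that carries an upper leaf. There are $k$ upper leaves, so $v$ receives at least $\frac k2\#_v(j)$ records in the second pass of $R_j$. Again this suffices by (1). ∎

We can now combine the counter with the schedule.

**Theorem 2.** *For every sufficiently large $n$ there are a solvable simple transition system with $n$ states and positive integer costs, a successor order, and a uniform, DYN-admissible, DYN-consistent and DYN-monotonic heuristic, such that DYN-A\* without re-evaluation performs at least*

$$2^{\,n-n/\log n-O(n\log\log n/\log^2n)}$$

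*expansions under every tie-breaking strategy.*

*Proof.* Let $R_{-1}$ be the round whose two passes scan only $r_1$ and only $r_2$. The edges leaving a root have strictly decreasing costs, so all its improvements are records. Each lower leaf gets two records and each upper leaf gets one. Hence $R_{-1}$ supplies $R_0=(r_1X_{-1},\,r_2X_0)$.

Together with Lemma 5, this shows that the $p=\lceil m/\Delta\rceil+2$ rounds

$$R_{-1},\ R_0,\ R_\Delta,\ R_{2\Delta},\ \dots,\ R_m$$

satisfy the conditions of Lemma 3. The resulting system has

$$m+2k+\lfloor\sqrt m\rfloor+\lceil m/\Delta\rceil+6$$

states. By (2), the last round alone causes at least $2^{m-\sqrt m}$ expansions.

Given $n$, choose

$$\Delta=\lfloor\log n-2\log\log n\rfloor,\qquad m=n-2k-\lfloor\sqrt n\rfloor-\lceil n/\Delta\rceil-6,$$

and add isolated states until there are exactly $n$. We have $k\le16n/\log^2n$ and $n/\Delta=n/\log n+O(n\log\log n/\log^2n)$. So $m-\sqrt m$ is at least the stated exponent. ∎

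Theorems 1 and 2 give the formula for $E(n)$ in the introduction.

Note that the costs in the construction have $O(n)$ bits. Exponentially large costs are unavoidable: with integer costs of at most $C$, a state can take at most $nC+1$ different finite $g$-values. Cycles are unavoidable as well, since the bound of Theorem 2 exceeds the acyclic bound of Theorem 1 for large $n$.

## Variations

We now consider the effect of dropping monotonicity, and then two restrictions that rule out the lower bound. The proofs are much shorter.

### Non-Monotonic Heuristics

Without monotonicity, DYN-consistency gives no protection, even with re-evaluation. A heuristic can be consistent at every moment and still return any admissible value when it is asked.

**Theorem 3.** *There are simple transition systems with $n$ states and DYN-admissible, DYN-consistent heuristics on which DYN-A\* with re-evaluation performs $\Omega(2^n)$ expansions.*

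*Proof.* Martelli (1977) gives simple systems with $n$ states and admissible static heuristics $h_0$ on which A\* performs $\Omega(2^n)$ expansions. Let the information be a number $x$, initially $h_0(s_I)$. An update along a transition to $s'$ sets $x=h_0(s')$, and a refinement sets $x=0$.

The heuristic $h(s,x)=\min(x,h^*(s))$ is admissible and consistent for every $x\ge0$. Each entry is inserted with the value of $h_0$. No entry is ever re-inserted, since the heuristic is 0 after each refinement. The run is therefore that of A\* with $h_0$. ∎

### Discarding Outdated Entries

Implementations of Dijkstra's algorithm often skip a popped entry $\langle s,g',h'\rangle$ if $g'>g(s)$. With a static heuristic this test is redundant in DYN-A\*, because the newest entry of a state has the lowest key. With a dynamic heuristic it makes an exponential difference. The argument parallels the analysis of Bellman (1958).

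**Theorem 4.** *Assume that DYN-A\* without re-evaluation skips outdated entries and uses a DYN-consistent, DYN-monotonic heuristic. Then it performs at most $n(n+1)/2$ expansions on a transition system with $n$ states.*

*Proof.* Lemma 1 still holds, because the entry for $u$ in its proof has an optimal $g$-value and is never outdated.

Consider two consecutive expansions of a state $v$. The value $g(v)$ decreases between them, so the entry that triggers the second was inserted after the first. By Lemma 1, another state is settled in between, and that state is never expanded again. If we order the expanded states by their last expansion, the $j$-th state is thus expanded at most $j$ times. ∎

The test needs no heuristic evaluation. It also preserves the optimality result of Christen et al. for DYN-admissible heuristics, since their Lemmas 2 and 3 only require entries with optimal $g$-values to remain on the open list.

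### Progression-Based Heuristics

The heuristic of Lemma 3 changes on all states at once. Christen et al. also study *progression-based* heuristics, which store information per known state. An update along a transition from $s$ to $s'$ changes only the information of $s'$, as a function of the transition and the information of $s$ and $s'$. Refinement has no effect, and the heuristic value of a state depends only on its own information.

Such a heuristic is *partially DYN-consistent* if $h(s,I)\le c(\pi)+h(s',I)$ for all reachable $I$ and all paths $\pi$ from $s$ to $s'$ such that $I$ is defined on $s$ and $s'$. For this class, neither monotonicity nor re-evaluation is needed.

**Theorem 5.** *With a partially DYN-consistent progression-based heuristic, DYN-A\* never reopens a state, with or without re-evaluation.*

*Proof.* Suppose that some iteration expands a state $v$ with $g(v)>g^*(v)$, and consider the first such iteration. All earlier expansions settled their states, so $v$ has not been expanded before. Let $u$ be the first state on an optimal path to $v$ that has not been expanded, and let $\pi$ be the rest of this path. We have $u\ne s_I$, and the predecessor of $u$ is settled. Hence $g(u)=g^*(u)$ and $u\ne v$.

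Let $t_v$ be the time at which the popped entry for $v$ was inserted. Let $t$ be any time before the current iteration at which $u$ is known. From the updates performed so far, delete those into $u$ after $t$ and those into $v$ after $t_v$.

No update so far has origin $u$ or $v$. The shortened sequence therefore still yields reachable information, and the deletions do not affect other states. This information agrees with time $t$ on $u$ and with time $t_v$ on $v$. Thus

$$h^t(u)\le c(\pi)+h^{t_v}(v)<\infty .$$

So $u$ was inserted when its $g$-value became optimal, and every re-evaluation since then inserted it again. The open list therefore holds an entry for $u$ with a key of at most $g^*(v)+h^{t_v}(v)$. This is less than the key of the popped entry, a contradiction. Hence every expansion settles its state. ∎

Note that the example in Figure 2 of Christen et al. is progression-based and reopens a state. Its heuristic is consistent throughout the run they describe, but not for all reachable information. In their notation, updating along $A\to D$, $A\to C$ and $C\to E$ gives $h(E)=4$ and $h(D)=0$, although the transition from $E$ to $D$ costs 1. Their conclusion that DYN-consistent heuristics can cause reopening is correct, as our running example shows. By Theorem 5, it takes a heuristic that is not progression-based.

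### Future Work

We do not know whether the base in our bound for acyclic systems is tight. Our construction also has vertices with linearly many successors, which leaves open the worst case for bounded branching factors. Finally, its heuristic is designed adversarially. It would be interesting to know how much of the blow-up specific refinement strategies can produce.

## Conclusion

We asked whether the guarantee against reopening for DYN-A\* degrades gracefully when re-evaluation is switched off, and found that it does not. On simple transition systems, the worst case with DYN-consistent and DYN-monotonic heuristics is $2^{n-(1+o(1))n/\log n}$ expansions, and uniform heuristics already attain it. The cause is that outdated entries can trigger expansions. A search with such a heuristic that does not re-evaluate should therefore discard these entries, which limits it to $n(n+1)/2$ expansions.
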